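\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fast Optimal Transport Requires Nearly Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional time-space lower bounds for approximate optimal transport. An algorithm has random read-only access to an $n\times n$ cost matrix, makes $T$ cost evaluations, keeps $S$ bits of memory, and writes a plan or a dual potential to a write-only stream. At a fixed constant accuracy, $T=\tO(n^2)$ forces $S=\widetilde\Omega(n)$. For every $\delta>0$, a suitable inverse-polylogarithmic accuracy forces $TS\geq n^{3-\delta}$. Linear-space methods such as Log-Averaged Mirror Prox attain $TS=\tO(n^3)$ at these accuracies, so the exponent $3$ is optimal. The bounds apply to all randomized algorithms and already hold for $0/1$ costs with uniform marginals. The proof stores nearly $n$ secret bits in a cost matrix so that every good solution reveals them, while a slightly subquadratic number of cost evaluations reveals almost none.
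\end{abstract}

\section{Introduction}\label{sec:intro}
For probability vectors $r,c\in\mathbb{R}^n$ and costs $C\in[0,1]^{n\times n}$, optimal transport (OT) asks for
\begin{equation}\label{prob:ot}
\OT(C)=\min_{X\in\Pi(r,c)}\langle C,X\rangle,
\end{equation}
where $\Pi(r,c)$ consists of the nonnegative matrices with row sums $r$ and column sums $c$. Large-scale solvers evaluate entries of $C$ when they need them, so their memory use is set by their iterates. Sinkhorn's algorithm keeps $O(n)$ numbers and reaches additive error $\varepsilon$ in $\tO(n^2\varepsilon^{-2})$ operations~\cite{cuturi,dgk}. The $\tO(n^2\varepsilon^{-1})$ methods of~\cite{jst,li} were first formulated with a dense plan. Assadi, Jambulapati, Jin, Sidford and Tian~\cite{ajjst} obtained this rate in $O(n)$ words, and the Log-Averaged Mirror Prox (LAMP) method of Burns and Liang~\cite{lamp} does so using only dense reductions.

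This progress stops at linear space, and we ask whether it has to. The length of the answer does not settle the question, since a solver may write its answer piece by piece and recompute what it has forgotten. Known lower bounds do not settle it either. Query lower bounds~\cite{abrr} cannot exceed the input size $n^2$, and streaming lower bounds~\cite{go,lnns} forbid random access (see Appendix~\ref{app:review} and Table~\ref{tab:summary}). Our contributions are the following:
\begin{enumerate}
\item We show that nearly linear space is necessary for nearly quadratic time, even at constant accuracy. With $S$ bits of memory, an algorithm needs about $n^2(n/S)^{1/2-\delta}$ cost evaluations (Theorem~\ref{thm:const}).
\item At inverse-polylogarithmic accuracy we raise this to about $n^2(n/S)^{1-\delta}$ (Theorem~\ref{thm:main}). The optimal time-space product for approximate OT therefore has exponent $3$, which LAMP attains (Corollary~\ref{cor:product}). Both theorems hold for plans and for the dual potentials that LAMP stores.
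\item We construct an encoding of $N$ bits as a graph such that querying a fraction $\rho$ of the vertex pairs exposes only about $\rho^2N$ bits, with exponentially small failure probability. The encoding can be applied to itself repeatedly, and one approximate OT computation decodes all of its levels.
\end{enumerate}
To our knowledge, these are the first time-space lower bounds for OT or bipartite matching under random access in which the time exceeds the size of the cost matrix by a polynomial factor. Proofs are collected in the appendices.

\section{Preliminaries}
We write $\log$ for the base-two logarithm and $[N]=\{1,\dots,N\}$. The notation $\tO$ and $\widetilde\Omega$ hides powers of $\log n$. Besides the usual Chernoff bounds, we use that a binomial variable $Z$ satisfies
\begin{equation}\label{eq:chernoff}
\Pr[Z\geq y]\leq 2^{-y}\qquad\text{whenever } y\geq 6\,\E Z.
\end{equation}

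\subsection{Optimal Transport with Bounded Memory}
From now on $C\in\{0,1\}^{n\times n}$ and $r=c=\mathbf 1/n$. This restriction only strengthens a lower bound. The dual function optimized in~\cite{lamp} is then
\[
D(\theta)=\sum_i r_i\min_j\{C_{ij}+2\theta_j\}-2\langle c,\theta\rangle,\qquad \theta\in[-1,1]^n.
\]

A \emph{$(T,S)$-algorithm} is a probability distribution over branching programs of the following kind. The program starts in a fixed state and takes $T$ steps. Before each step it is in one of at most $2^S$ states, which selects an entry of $C$. The state and the value of that entry determine the next state and a list of items appended to a write-only output. Arithmetic and random bits are free. In particular, every RAM algorithm with $S$ bits of memory and $T$ cost evaluations is covered.

An output is \emph{$\varepsilon$-accurate} if it has one of two forms, with the items in any order.
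\begin{itemize}
\item \emph{Primal:} a list of triples $(i,j,a)$ with $a\geq0$, each adding $a$ to $X_{ij}$, whose sum is a plan $X\in\Pi(r,c)$ with $\langle C,X\rangle\leq\OT(C)+\varepsilon$.
\item \emph{Dual:} a list of pairs $(j,\theta_j)$, one for each $j$, with $\theta\in[-1,1]^n$ and $D(\theta)\geq\OT(C)-\varepsilon$.
\end{itemize}
The primal form allows an ergodic average to be written one summand at a time. An algorithm has \emph{accuracy $\varepsilon$} if on every $C$ its output is $\varepsilon$-accurate with probability at least $2/3$.

\subsection{Cut Networks}
A \emph{network} is a digraph with a source $\src$ and a sink $\snk$. No arc enters $\src$, leaves $\snk$, or joins $\src$ to $\snk$. Each arc has a positive integer capacity or is a \emph{link}, that is, an arc of infinite capacity between inner vertices. We require that no vertex is both the head of a link and the tail of a link. The \emph{weight} of the network is the largest total finite capacity incident to an inner vertex. A labelling $\sigma$ of the vertices by $0$ and $1$, with $\sigma_\src=1$ and $\sigma_\snk=0$, has cut value
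\[
E(\sigma)=\sum_{u\to v}\operatorname{cap}(u,v)\,\sigma_u(1-\sigma_v).
\]

A \emph{port} is a pair of inner vertices $(z^0,z^1)$. It \emph{displays} the bit $b$ if $z^b$ has label $1$ and $z^{1-b}$ has label $0$. A network comes with disjoint input and output ports. It \emph{sends $w$ to $x$} if some labelling $\sigma^*$ of finite cut value displays $w$ on the inputs and $x$ on the outputs, and
\begin{equation}\label{eq:margin}
E(\sigma)\geq E(\sigma^*)+\#\{\text{output vertices }z:\sigma_z\neq\sigma^*_z\}
\end{equation}
for every $\sigma$ that displays $w$ on the inputs. If there are no inputs, we say that the network \emph{outputs} $x$.

\section{Time-Space Lower Bounds}\label{sec:main}

\subsection{Main Results}
\begin{theorem}\label{thm:const}
For every $\delta\in(0,1/2)$ there are constants $\varepsilon,\gamma>0$ such that the following holds for all large $n$. If $\log n\leq S\leq n/\log^3n$, then every $(T,S)$-algorithm with accuracy $\varepsilon$ satisfies
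\[
T\geq\frac{\gamma\,n^2}{\log^{3/2}n}\Bigl(\frac nS\Bigr)^{1/2-\delta}.
\]
\end{theorem}
Taking $\delta=1/4$ gives an absolute constant accuracy at which $T=\tO(n^2)$ implies $S=\widetilde\Omega(n)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that the following holds for all large $n$ and all integers $1\leq J\leq\log\log n$. If $S\geq\log n$, then every $(T,S)$-algorithm with accuracy $(\log n)^{-\kappa J}$ satisfies
\[
T\geq\frac{n^2}{(\log n)^{\kappa J}}\Bigl(\frac nS\Bigr)^{1-2^{-J}}.
\]
\end{theorem}

For the upper bound we use~\cite[Theorem 3]{ajjst}: an $\varepsilon$-accurate plan can be found deterministically with $O(\varepsilon^{-1}\log n\log\varepsilon^{-1})$ passes over $C$ and $O(n)$ words of $O(\log n)$ bits. LAMP, with the parameters of~\cite{li}, has the same bounds up to logarithmic factors when each stored number counts as one word.

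\begin{corollary}\label{cor:product}
Let $\mathrm{TS}(n,\varepsilon)$ be the least value of $TS$ over $(T,S)$-algorithms with accuracy $\varepsilon$ and $S\geq\log n$.
\begin{itemize}
\item[a)] For every $\delta>0$ there is a constant $p$ such that $n^{3-\delta}\leq\mathrm{TS}(n,\log^{-p}n)\leq\tO(n^3)$ for all large $n$.
\item[b)] For $\varepsilon=2^{-\kappa(\log\log n)^2}$, we have $\mathrm{TS}(n,\varepsilon)=n^3\,2^{\pm O((\log\log n)^2)}$.
\end{itemize}
\end{corollary}

The proofs have three parts. We hide a string in a graph, decode the graph by an OT problem, and show that a program with little memory must pay for the hidden bits many times over.

\subsection{Hiding Bits in a Layered Graph}\label{ssec:encoding}
Fix integers $N$, $h\geq2$, $g\geq3$ and $1\leq d\leq N$, and a real $\beta\in(0,1]$. Put $\mu=1/(2h+4)$. We encode $x\in\{0,1\}^N$ as a random digraph $G(x)$. It is a disjoint union of $g$ \emph{stacks}, each with layers $-1,0,\dots,h$ of $N$ vertices, and its edges go from one layer to the next. Layer $-1$ holds the \emph{start vertices} and layer $h$ the \emph{top vertices}. For $v\in[N]$, the \emph{address} $v$ consists of the $v$th top vertex of each stack.

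\paragraph{Types.} A vertex in layer $\ell\geq0$ has a hidden type in $\{0,\dots,\ell,\infty\}$, with law
\[
\pi_\ell(a)=\mu\ \ (a<\ell),\qquad \pi_\ell(\ell)=(1+\beta)\mu,\qquad \pi_\ell(\infty)=1-(\ell+1+\beta)\mu\geq\tfrac12.
\]
Types below the top layer are independent. Addresses are independent of them and of each other, and are generated as follows. Each of the $g$ vertices of address $v$ is \emph{flagged} independently with probability $2\mu$. An unflagged vertex draws its type from $(\pi_h-\mu\delta_h-\mu\delta_\infty)/(1-2\mu)$, where $\delta_a$ is a point mass. A flagged vertex gets type $h$ or $\infty$ by a fair coin. If at least three vertices are flagged, the coins are conditioned so that the number of vertices of finite type in the address is $x_v$ modulo $2$. Each single coin remains fair, so within one stack all types are independent with laws $\pi_\ell$.

\paragraph{Edges.} For $1\leq\ell\leq h$, let $\Gamma_\ell$ be the coupling of $\pi_{\ell-1}$ and $\pi_\ell$ with nonzero entries
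\begin{equation}\label{def:Gamma}
\Gamma_\ell(a,a)=\mu\ \ (0\leq a<\ell),\quad \Gamma_\ell(\ell-1,\ell)=\beta\mu,\quad \Gamma_\ell(\infty,\ell)=\mu,\quad \Gamma_\ell(\infty,\infty)=\pi_\ell(\infty).
\end{equation}
Each pair of vertices in consecutive layers of a stack is a \emph{candidate} independently with probability $d/N$. A candidate between layers $-1$ and $0$ is an edge exactly when its upper endpoint has type $0$. Any other candidate, with types $a,a'$ in layers $\ell-1,\ell$, is an edge independently with probability
\[
W_\ell(a,a')=\frac{\mu\,\Gamma_\ell(a,a')}{\pi_{\ell-1}(a)\,\pi_\ell(a')}\leq1.
\]

Let $\dec(G)_v$ be the parity of the number of vertices of address $v$ that are reachable from a start vertex. Call a digraph with designated start vertices and targets \emph{$\Lambda$-routable} if some flow from the start vertices delivers one unit to every reachable target and passes at most $\Lambda$ units through each vertex. The targets of $G(x)$ are its top vertices. We assume from here on that
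\begin{equation}\label{eq:standing}
g(h+2)N\leq n,\qquad d\geq30\mu^{-3}\beta^{-1}\ln n.
\end{equation}

\begin{lemma}\label{lem:regular}
For every $x$, with probability $1-O(n^{-2})$ the graph $G(x)$ is $(6h+12)$-routable and $\dec(G(x))_v=x_v$ at every address $v$ with at least three flags.
\end{lemma}

A top vertex of type $h$ is reachable only along paths of types $0,1,\dots,h$. A backward walk stays on such a path with probability at most $\beta$ per step. Consequently, exploring a tree almost never distinguishes type $h$ from type $\infty$, and an algorithm learns mainly when its exploration runs into itself. The next proposition makes this precise. A \emph{pair query} asks whether a given pair is an edge.

\begin{proposition}\label{prop:sim}
There is a randomized simulator that reads bits of $x$ on demand and answers adaptive pair queries with exactly the distribution they have in $G(x)$. Suppose that at most $Q$ queries are made, $k\geq1$, and $s\geq6dQ/N+k$. Then for every $x$, except with probability $3\cdot2^{-k}$, the number of bits read is at most
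\begin{equation}\label{eq:reads}
48\,g\,s\Bigl(\frac{ds}{N}+\beta^{h/4}\Bigr)+3k.
\end{equation}
\end{proposition}

If $g,d$ are polylogarithmic and $\beta^{h/4}\leq1/n$, then $\rho N^2$ queries cause $\tO(\rho^2N+k)$ reads. Encoding the graph again will square $\rho$ once more.

\subsection{From Minimum Cuts to Transport}
The margin in~\eqref{eq:margin} allows networks to be chained.

\begin{lemma}\label{lem:compose}
Let $\cN_1$ send $w$ to $y$, and let $\cN_2$ have no links and send $y$ to $x$. Let their weights be at most $\omega_1,\omega_2\geq1$, both integers. Multiply the capacities of $\cN_1$ by $\omega_2$, and identify its outputs with the inputs of $\cN_2$. The resulting network sends $w$ to $x$ and has weight at most $2\omega_1\omega_2$.
\end{lemma}

We need two decoders. The first receives the graph through its links. The second receives a string describing the graph, and that string can be hidden in turn.

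\begin{proposition}\label{prop:decoders}
Let $G=G(x)$.
\begin{itemize}
\item[a)] There is a network $\cN(G)$ with no inputs, $O(ghN)$ vertices and weight $O(h)$. Its vertices and finite arcs do not depend on $G$, and the presence of each link is determined by one pair query. With probability $1-O(n^{-2})$ it outputs $\dec(G)$.
\item[b)] Let $N$ be a power of two. There is a string $w(G)$ of $O(ghd^2N\log N)$ bits, each determined by $2N$ pair queries. There is also a network $\cM$, independent of $G$ and without links, with $O(ghd^2N\log N)$ vertices and weight $O(hd)$. With probability $1-O(n^{-2})$ it sends $w(G)$ to $\dec(G)$.
\end{itemize}
\end{proposition}

A \emph{vote} is a pair $(v,a)\in[N]\times\mathbb{R}$, and its \emph{score} against $x$ is $(-1)^{x_v}a$. A list of votes is \emph{admissible} if for each $v$ the sizes $|a|$ of the votes on $v$ sum to at most $1$. The score of a list is the sum of the scores of its votes.

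\begin{proposition}\label{prop:ot}
Let $\cN$ have no inputs, $N$ output ports, $V$ vertices and weight at most $\omega\geq1$, and let $n\geq6V\omega$. There is a matrix $C\in\{0,1\}^{n\times n}$, each entry of which is determined by the finite arcs and the presence of at most one link. There is also a rule, independent of the links, that turns each output item into at most one vote. If $\cN$ outputs $\tilde x$ and $\varepsilon\leq N/(10n)$, then every $\varepsilon$-accurate output for $C$ yields admissible votes of score at least $N/5$ against $\tilde x$.
\end{proposition}

\subsection{From Hidden Bits to Time and Space}
The last ingredient is a weighted form of the method of Borodin and Cook~\cite{bc}.

\begin{lemma}\label{lem:bc}
Let $n$ be large, let $(x,C)$ be random with $x$ uniform on $\{0,1\}^N$, and fix a rule turning output items into votes. Let $Q\geq1$ be an integer, $k\geq\log n$ and $N\geq40(K+10k)$. Assume the following.
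\begin{itemize}
\item[a)] With probability at least $0.9$, every $\varepsilon$-accurate output for $C$ yields admissible votes of score at least $N/10$ against $x$.
\item[b)] Any $Q$ adaptive queries to $C$ can be answered, with their exact law given $x$, by a simulator that reads more than $K$ bits of $x$ with probability at most $2^{-k}\log n$.
\end{itemize}
Then every $(T,S)$-algorithm with accuracy $\varepsilon$ has $T>Q$. If also $\log n\leq S\leq k/5$, then
\[
T\geq\min\Bigl\{n^3,\ \frac{QN}{40(K+10k)}\Bigr\}.
\]
\end{lemma}

Theorem~\ref{thm:const} uses one encoding with constant $h$ and $g$. Theorem~\ref{thm:main} uses $J$ nested encodings, so that a query density $\rho$ falls to roughly $\rho^{2^J}$. Appendix~\ref{app:theorems} gives the parameters.

\section{Discussion}\label{sec:discussion}
Dividing by $n^2$ expresses the bounds in sweeps over the cost matrix, the basic operation of Sinkhorn and LAMP. For fixed $J$, Theorem~\ref{thm:main} says that a solver with $S$ bits needs $\widetilde\Omega((n/S)^{1-2^{-J}})$ sweeps. Log-averaging reduces storage from $n^2$ to $n$ without increasing the number of sweeps. Any further polynomial reduction, whether by sketching, compression or recomputation, costs a polynomial factor in time. The primal bounds extend to the earth mover's distance in a metric with distances $1$ and $2$, by adding $1$ to $C$. They also hold for writing out a bipartite matching within $\varepsilon n$ of the maximum size (see the proof of Proposition~\ref{prop:ot}).

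The closest earlier work concerns sublinear-time estimation of matching size, and we borrow three ideas from it. Behnezhad, Roghani and Rubinstein~\cite{brr23} hide a matching behind layers of hidden labels and analyze the exploration by a coupling on trees. In~\cite{brr24} they use recursion to limit what an algorithm gains by finding cycles. Azarmehr, Behnezhad, Roghani and Rubinstein~\cite{abrr} introduce pseudo edges, our candidates, to control the information carried by non-edges. These constructions hide the answer to one yes/no question with constant probability. A time-space bound needs nearly $n$ hidden bits and a failure probability below $2^{-S}$. The parity encoding, its exact simulator and the nesting through cut networks provide these properties.

\section*{Limitations and Future Work}
\textbf{The Full Tradeoff.} The product bound is attained near $S=n$, but we give no matching algorithms for smaller $S$. At constant accuracy we prove only the exponent $1/2-\delta$. We have not optimized the accuracies, which are small.

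\textbf{Values and Structured Costs.} The argument needs a long output and does not apply to computing only the number $\OT(C)$. Comparable bounds for single-output problems are a long-standing open problem for branching programs~\cite{yz}. Our costs are also unstructured, so the results do not cover solvers that read the coordinates of low-dimensional point clouds.

\appendix
\section{Literature Review}\label{app:review}
Table~\ref{tab:summary} lists the most relevant bounds. Other recent memory-conscious solvers include~\cite{cs,flash} for OT and~\cite{bsw} for minimum-cost flow. For constant $\varepsilon$, the OT value can be estimated with $n^{2-\Omega_\varepsilon(1)}$ queries~\cite{br}, and the lower bound of~\cite{abrr} shows that this exponent tends to $2$. The streaming bounds of~\cite{go,lnns} concern algorithms that see the edges in a prescribed order. Under random access, time-space lower bounds are classical for sorting~\cite{bc}, for listing unique elements~\cite{beame} and for algebraic problems~\cite{abrahamson}. Those problems prescribe an exact answer. An approximate OT solver may choose among many answers, and changing $\varepsilon n$ rows of $C$ changes the cost of any plan by at most $\varepsilon$.

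\begin{table}[h]
\centering\small
\caption{Upper and lower bounds for $n\times n$ costs in $[0,1]$. Here $\delta>0$ is any small constant.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Result & Accuracy & Cost evaluations & Memory\\
\midrule
Sinkhorn~\cite{cuturi,dgk} & $\varepsilon$ & $\tO(n^2\varepsilon^{-2})$ & $O(n)$ numbers\\
Assadi et al.~\cite{ajjst} & $\varepsilon$ & $\tO(n^2\varepsilon^{-1})$ & $O(n)$ words\\
LAMP~\cite{lamp} & $\varepsilon$ & $\tO(n^2\varepsilon^{-1})$ & $O(n)$ numbers\\
\midrule
Azarmehr et al.~\cite{abrr} (value) & constant & $\Omega(n^{2-\delta})$ & unrestricted\\
Theorem~\ref{thm:const} & constant & $\widetilde\Omega(n^2(n/S)^{1/2-\delta})$ & $S$ bits\\
Theorem~\ref{thm:main} & $1/\mathrm{polylog}\,n$ & $\widetilde\Omega(n^2(n/S)^{1-\delta})$ & $S$ bits\\
\bottomrule
\end{tabular}
\end{table}

\section{Deferred Proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
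Consider finite types $a,a'$ with $\Gamma_\ell(a,a')>0$. Equivalently, $a=\min\{a',\ell-1\}$. Given that a vertex in layer $\ell-1$ has type $a$, its number of out-neighbors of type $a'$ is binomial with mean $d\mu\Gamma_\ell(a,a')/\pi_{\ell-1}(a)$. Likewise, a vertex of type $a'$ in layer $\ell$ has a binomial number of in-neighbors of type $a$, with mean $d\mu\Gamma_\ell(a,a')/\pi_\ell(a')$. Give the start vertices type $-1$, with $\pi_{-1}(-1)=1$. Their out-degrees have mean $d\pi_0(0)$, and the in-degree of a type-$0$ vertex in layer $0$ has mean $d$.

All these means are at least $d\mu\beta/2$. A count therefore deviates from its mean by more than a factor $1\pm\mu$ with probability at most $2\exp(-d\mu^3\beta/6)\leq2n^{-5}$. There are $O(n)$ counts, so we may assume that none deviates.

Every vertex of finite type in a layer $\ell\geq0$ now has an in-neighbor of finite type. A vertex of type $\infty$ has none, by~\eqref{def:Gamma}. Thus a vertex is reachable exactly when its type is finite, which proves the claim about $\dec$.

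Give each reachable top vertex demand $1$. Let each vertex of finite type $a'$ in layer $\ell$ draw its load evenly from its in-neighbors of type $\min\{a',\ell-1\}$. Let $F_\ell(a)$ be the largest load of a type-$a$ vertex in layer $\ell$. The degree estimates give
\[
\pi_{\ell-1}(a)F_{\ell-1}(a)\leq\frac{1+\mu}{1-\mu}\sum_{a'<\infty:\ \min\{a',\ell-1\}=a}\pi_\ell(a')F_\ell(a').
\]
The sum $\sum_{a<\infty}\pi_\ell(a)F_\ell(a)$ is at most $1$ for $\ell=h$. In every layer it is thus at most $(1+\frac{2}{2h+3})^{h+1}\leq e$. All loads are at most $e/\mu\leq6h+12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
The cut value is $\omega_2E_1+E_2$. Let $\sigma^*$ combine the two distinguished labellings. Suppose $\sigma$ displays $w$ and differs from $\sigma^*$ at $m$ of the identified vertices. Then $\omega_2E_1(\sigma)\geq\omega_2E_1(\sigma^*)+\omega_2m$. Correcting these $m$ labels changes $E_2$ by at most $\omega_2m$, and~\eqref{eq:margin} for $\cN_2$ applies to the corrected labelling. Adding the two inequalities proves~\eqref{eq:margin} for the new network. Its weight is at most $\omega_1\omega_2+\omega_2$.
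\end{proof}

Both decoders come from the following lemma. Its switch gadget is an instance of the standard representation of Boolean energies by cuts~\cite{kz}. The \emph{reachability string} of a digraph records which targets are reachable from the start vertices.

\begin{lemma}\label{lem:reach}
Let $H$ be a digraph with start vertices and targets, and let $\Lambda\geq1$ be an integer.
\begin{itemize}
\item[a)] There is a network with $O(|V(H)|)$ vertices and weight $O(\Lambda)$, in which each arc of $H$ gives two links and nothing else depends on the arcs of $H$. It outputs the reachability string if $H$ is $\Lambda$-routable.
\item[b)] Let $H$ consist of the open arcs of a fixed digraph $H_0$ of maximum degree at most $d_0$. Suppose each arc of $H_0$ is always open, or is open exactly when a specified bit of $w$ has a specified value. Suppose each bit controls at least one and at most $d_0$ arcs. There is a network without links, independent of $w$, of weight $O(d_0\Lambda)$ and of size linear in that of $H_0$. It sends $w$ to the reachability string if $H$ is $\Lambda$-routable.
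\end{itemize}
\end{lemma}
\begin{proof}
Split each vertex $u$ into an arc $u^-\to u^+$ of capacity $2\Lambda$. Add $\src\to u^-$ of capacity $2\Lambda$ for each start vertex $u$, and $z^+\to\snk$ of capacity $1$ for each target $z$. Represent each arc $uv$ of $H$ by $u^+\to v^-$, which is a link in (a) and has capacity $2\Lambda$ in (b).

Let $\sigma^*$ give label $1$ to $\src$ and to the copies of reachable vertices. Then $E(\sigma^*)=R$, the number of reachable targets. Suppose $\sigma$ gives label $0$ to $z^+$ for $m_0$ reachable targets, and label $1$ to $z^+$ for $m_1$ unreachable ones. The routing sends at least $m_0$ units across the cut and uses at most half of each capacity. Hence
\[
E(\sigma)\geq2m_0+(R-m_0)+m_1=E(\sigma^*)+m_0+m_1.
\]

In (b), consider an arc $uv$ of $H_0$ that is open exactly when an input vertex $y$ has label $1$. Let $\bar y$ be the other vertex of that port. In place of $u^+\to v^-$, use a new vertex $f$ and the four arcs
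\[
u^+\to f,\qquad v^-\to f,\qquad f\to\bar y,\qquad y\to v^-,
\]
each of capacity $2\Lambda$. If $\sigma_y=0$, they contribute $0$ when $\sigma_f=1$. If $\sigma_y=1$, their least contribution over $\sigma_f$ is
\[
2\Lambda\bigl[\max\{\sigma_{u^+},\sigma_{v^-}\}+1-\sigma_{v^-}\bigr]=2\Lambda\bigl[1+\sigma_{u^+}(1-\sigma_{v^-})\bigr].
\]
After minimizing over the new vertices, the cut value is therefore the previous one plus a constant depending only on $w$.

Finally, add a mirror copy that shares $\src$, $\snk$ and the inputs. In it, reverse all arcs, exchange $\src$ with $\snk$, and exchange the two vertices of each input port. Complementing the labels of all other vertices identifies the cut values of the two copies. The mirror image of $z^+$ thus takes the complementary label with the same margin. These two vertices form the output port of $z$, with $z^+$ in the role of $z^1$.
\end{proof}

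\begin{proof}[Proof of Proposition~\ref{prop:decoders}]
The parity of $y_1,\dots,y_g$ is a reachability question. Take vertices $(i,b)$ for $0\leq i\leq g$ and $b\in\{0,1\}$, and let $(i-1,b)\to(i,b')$ be open when $b'=b\oplus y_i$. The start vertex is $(0,0)$ and the target is $(g,1)$. Lemma~\ref{lem:reach}(b) gives a network of weight $O(1)$ that computes the parities at all addresses. By Lemma~\ref{lem:compose}, it remains to compute the reachability string of $G$. Part (a) now follows from Lemmas~\ref{lem:regular} and~\ref{lem:reach}(a).

For (b), we route the edges through a butterfly. Fix two consecutive layers of a stack and identify each with $\{0,1\}^p$, where $N=2^p$. For $0\leq j\leq p$ and $z\in\{0,1\}^p$, define the rectangle
\[
\cR_{j,z}=\{(u,v):\ v\text{ agrees with $z$ in the first $j$ bits, and $u$ agrees with $z$ in the last $p-j$ bits}\}.
\]
It contains $N$ pairs, and for each $j$ the rectangles partition all pairs. The pairs leaving $u$ form $\cR_{0,u}$, and those entering $v$ form $\cR_{p,v}$. Moreover, $\cR_{j,z}$ meets $\cR_{j+1,z'}$ only if $z$ and $z'$ agree outside position $j+1$.

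Create vertices $(j,z,a)$ for $a\in[2d]$, and permanently open arcs $u\to(0,u,a)$ and $(p,v,a)\to v$. Whenever $z$ and $z'$ agree outside position $j+1$, add a switched arc $(j,z,a)\to(j+1,z',a')$ for all $a,a'$. It is open when the $a$th edge of $G$ in $\cR_{j,z}$ exists and is also the $a'$th edge in $\cR_{j+1,z'}$, in lexicographic order. Let $w(G)$ list the states of all switched arcs over all stacks and layers. It has the stated length, and each bit is determined by two rectangles.

A rectangle contains more than $2d$ candidates with probability at most $e^{-d/3}$. So with probability $1-O(n^{-2})$ every rectangle has at most $2d$ edges. The open switched arcs then form vertex-disjoint paths, one for each edge of $G$. Reachability and routability are preserved, and all degrees are $O(d)$. Apply Lemmas~\ref{lem:regular} and~\ref{lem:reach}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ot}]
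Triple all capacities. For each output port $(z_v^0,z_v^1)$, add a vertex $o_v$ and five unit arcs:
\[
e_v^b=(z_v^b\to o_v),\qquad f_v^b=(z_v^b\to\snk)\qquad(b=0,1),\qquad f_v=(o_v\to\snk).
\]
Split every finite arc into parallel unit arcs. There are at most $6V\omega$ of them. We use the standard reduction from flow to matching. The rows are the unit arcs not entering $\snk$, and the columns are the unit arcs not leaving $\src$. Set $C_{ef}=0$ if $e=f$, or the head of $e$ is the tail of $f$, or a link goes from the head of $e$ to the tail of $f$. Set all other entries to $1$, and pad with ones to size $n\times n$.

Let $I$ be the number of unit arcs that are both rows and columns, and let $F$ be the minimum cut value. Decompose an integral maximum flow into paths. No path uses two links in a row, so we can match each unit arc on a path to the next one. Match every unused inner arc to itself. This gives $I+F$ zero entries in distinct rows and columns.

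Suppose now that $\cN$ outputs $\tilde x$. The added capacity at each output vertex is at most $3$, so~\eqref{eq:margin} shows that some minimum cut extends $\sigma^*$. Both labels of $o_v$ then cost $1$, and we choose label $1$. Thus $F=3E(\sigma^*)+2N$. Mark a column if its tail has label $1$. Mark a row unless both its endpoints have label $1$. Leave the padding unmarked. No link is cut, so every zero entry lies in a marked row or column. An inner arc receives one mark, an arc at $\src$ or $\snk$ receives none, and each arc receives one more if it is cut. There are thus $I+F$ marks, and $\OT(C)=1-(I+F)/n$.

\emph{Primal outputs.} Let $\chi$ and $\chi'$ be the indicators of the marked rows and columns. For $X\in\Pi(r,c)$,
\begin{equation}\label{eq:slack}
\langle C,X\rangle-\OT(C)=\sum_{i,j}X_{ij}(\chi_i+\chi'_j-1+C_{ij}),
\end{equation}
and every coefficient is nonnegative. Column $f_v$ is marked. Its only zero entries are in rows $e_v^0$ and $e_v^1$, and row $e_v^{1-\tilde x_v}$ is marked. Every entry of this column outside row $e_v^{\tilde x_v}$ therefore has coefficient at least $1$. Turn an item $(e_v^b,f_v,a)$ into the vote $(v,(-1)^bna)$. These votes are admissible, and by~\eqref{eq:slack} their score is at least $N-2\varepsilon n\geq N/5$.

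The same conclusion holds for a matching of zero entries of size at least $I+F-\varepsilon n$, with each matched entry given mass $1/n$. Indeed, each $v$ for which $f_v$ is not matched to $e_v^{\tilde x_v}$ wastes one of the $I+F$ marks.

\emph{Dual outputs.} For every $v$, duplicate the arc $f_v^{\tilde x_v}$ and delete the arc $f_v^{1-\tilde x_v}$. The added capacity at each output vertex is still at most $3$, so the minimum cut value becomes $F+N$. Let $c'$ be obtained from $c$ by moving mass $1/n$ from $f_v^{1-\tilde x_v}$ to $f_v^{\tilde x_v}$ for every $v$. The matching construction gives a plan in $\Pi(r,c')$ of cost at most $\OT(C)-N/n$. Weak duality for the marginals $(r,c')$ yields
\[
D(\theta)-\frac2n\sum_v\bigl(\theta_{f_v^{\tilde x_v}}-\theta_{f_v^{1-\tilde x_v}}\bigr)\leq\OT(C)-\frac Nn.
\]
Turn an item $(f_v^b,a)$ into the vote $(v,(-1)^ba/2)$. These votes are admissible, and their score is at least $(N-\varepsilon n)/4\geq N/5$.
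\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bc}]
By averaging, fix a deterministic program whose output is $\varepsilon$-accurate with probability at least $2/3$ over $C$. With probability more than $1/2$, its votes are admissible and have score at least $N/10$. Cut the computation into $B=\lceil T/Q\rceil$ blocks of at most $Q$ steps.

Fix a block and a starting state, and run the block from that state on the random input $C$. Let $m$ be the sum of the sizes of its votes. Call the run \emph{lucky} if these votes are admissible and their score exceeds $K+m/20+10k$. To bound the probability of a lucky run, answer the queries with the simulator. Condition on its randomness and on the bits it reads. This fixes the votes and leaves the unread bits independent and uniform.

Suppose that at most $K$ bits were read and that the votes are admissible. The read bits contribute at most $K$ to the score. The others contribute $Z=\sum_v(-1)^{x_v}a_v$, where $a_v$ is the net vote on $v$ and $\sum_va_v^2\leq m$. Hence $\E e^{Z/10}\leq e^{m/200}$, which gives $\Pr[Z>m/20+10k]\leq e^{-k}$. The run is therefore lucky with probability at most $(1+\log n)2^{-k}$.

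If $T\leq Q$, there is only one starting state. If $T\leq n^3$ and $\log n\leq S\leq k/5$, there are at most $n^32^S\leq2^k/n$ pairs of a block and a state. In either case, with probability $1-o(1)$ no run is lucky. For some input, the actual computation then has admissible votes, score at least $N/10$, and no lucky block. The sizes of all its votes sum to at most $N$, so
\[
N/10\leq B(K+10k)+N/20.
\]
Thus $B\geq N/(20(K+10k))\geq2$. This rules out $T\leq Q$. In the second case it gives $T\geq Q(B-1)\geq QB/2$, as claimed.
\end{proof}

\section{Analysis of the Simulator}\label{app:sim}
Consider a step between consecutive layers among $0,\dots,h$, in either direction. Let $P(a,\cdot)$ be the conditional law under $\Gamma_\ell$ of the type at the far end, given type $a$ at the near end. Let $\pi$ be the marginal law at the far end. The definition of $W_\ell$ and Bayes' rule give the following fact. If the far end has its prior law, a candidate is an edge with probability $\mu$, whatever $a$ is. The type at the far end then has law
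\begin{equation}\label{eq:kernels}
P(a,\cdot)\ \text{ given an edge},\qquad \bar P(a,\cdot):=\frac{\pi-\mu P(a,\cdot)}{1-\mu}\ \text{ given a non-edge}.
\end{equation}
By~\eqref{def:Gamma}, the possible transitions of $P$ from layer $\ell$ are
\begin{equation}\label{eq:moves}
\begin{array}{llll}
\text{up:}& a\mapsto a\ \ (a<\ell),&\quad \ell\mapsto\ell\text{ or }\ell+1,&\quad\infty\mapsto\ell+1\text{ or }\infty,\\
\text{down:}& a\mapsto a\ \ (a<\ell),&\quad \ell\mapsto\ell-1\text{ or }\infty,&\quad\infty\mapsto\infty.
\end{array}
\end{equation}
The downward transition $\ell\mapsto\ell-1$ has probability $\beta/(1+\beta)$.

We first study a game on one tree. Each vertex $u$ carries two hidden types $\tau^0_u$ and $\tau^1_u$. The root lies in layer $h$ and has types $\infty$ and $h$. A player may attach a child to any vertex, choosing an adjacent layer in $\{0,\dots,h\}$ and one of the kernels $P,\bar P$. The two types of the child are drawn from a maximal coupling of the two corresponding rows of the kernel. The player may also \emph{probe} a vertex in layer $0$. If its two types agree, the player learns their value. Otherwise an \emph{alarm} ends the game.

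\begin{lemma}\label{lem:alarm}
For every strategy, the probability of an alarm while the tree has at most $M$ vertices is at most $2M\beta^{h/2}$.
\end{lemma}
\begin{proof}
We may fix a deterministic strategy and draw both copies in advance, on the infinite tree in which each vertex has infinitely many children of every kind. Once the copies agree at a vertex, they agree at all its descendants.

Suppose that the copies disagree at $u$ and at a child $u'$. Under a maximal coupling, both types of $u'$ lie in the set where the two rows of the kernel differ. By~\eqref{eq:kernels}, this set is the same for $\bar P$ as for $P$. Call the step \emph{critical} if it goes down from some layer $\ell$ and $\{\tau^0_u,\tau^1_u\}=\{\ell,\infty\}$. By~\eqref{eq:moves}, the smaller of the two types does not decrease in a noncritical step. In a critical step the new types are $\ell-1$ and $\infty$, and we say that the copy receiving $\ell-1$ \emph{wins}. The smaller type is $h$ at the root and $0$ at a vertex that raises an alarm. So one copy wins at least $h/2$ times on the path to that vertex.

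In a critical step with kernel $P'\in\{P,\bar P\}$, the probability that the copies still disagree is at most $\beta P'(a,\infty)$, for both $a=\ell$ and $a=\infty$. For $P$, the probability is $\beta/(1+\beta)$, and $P(a,\infty)\geq1/(1+\beta)$. For $\bar P$, it is at most $\beta\mu/(1-\mu)$, and $\bar P(a,\infty)\geq(1/2-\mu)/(1-\mu)\geq\mu/(1-\mu)$.

Condition on the entire copy $\tau^0$. Its transition probabilities do not depend on $\tau^1$. Hence $\tau^1$ still evolves as a Markov process, with transitions given by the conditional law of $\tau^1_{u'}$ given $(\tau^0_u,\tau^1_u,\tau^0_{u'})$. Copy $1$ can win only at a critical step with $\tau^0_{u'}=\infty$. There it wins with conditional probability at most $\beta$, and otherwise the copies agree from then on. On any fixed path it therefore wins at least $h/2$ times with conditional probability at most $\beta^{h/2}$.

Before the alarm, all answers agree with $\tau^0$. The vertex raising the alarm is thus among the first $M$ vertices of the tree that the strategy builds when answered from $\tau^0$. This set is fixed by the conditioning. A union bound gives $M\beta^{h/2}$ for an alarm with at least $h/2$ wins of copy $1$. The other copy is symmetric.
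\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
\emph{Step 1: sampling on demand.} Suppose first that $x$ is known. We keep a forest of the vertices whose types have been drawn. Start vertices never enter it. A repeated query receives its earlier answer. For a new pair in consecutive layers of a stack, toss a coin of bias $d/N$ to decide whether it is a candidate. All non-candidates receive the answer no. A candidate $(u,u')$, with $u$ in the lower layer, is treated as follows.
\begin{enumerate}
\item If $u$ is a start vertex, add $u'$ as a root with law $\pi_0$ unless it is already in the forest. Then \emph{probe} $u'$, answering yes exactly when its type is $0$.
\item If both endpoints are in the forest, record a \emph{collision} and answer yes with the probability $W_\ell$ given by their types.
\item Otherwise, if neither is in the forest, first add $u$ as a root with its prior law. Exactly one endpoint is now in the forest. Answer yes with probability $\mu$, and attach the other endpoint as its child using~\eqref{eq:kernels}. If the child is a top vertex, call it the \emph{entry} of its address $v$. In that case add the other $g-1$ vertices of $v$ as roots, drawn from their conditional law given $x_v$ and the type of the entry.
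\end{enumerate}
By induction, vertices and addresses outside the forest retain their independent prior laws, and all answers have the correct distribution.

\emph{Step 2: deferring the coins.} Condition on all flags and unflagged types at an address. Any set of coins that omits a flagged vertex is then uniform, and all coins are uniform if there are at most two flags. This has two consequences. First, the flags and unflagged types of the $g-1$ new roots can be drawn without knowing $x_v$ or the type of the entry. Second, call the coins of the flagged new roots the \emph{block} of $v$. A proper subset of the block is uniform whatever $x_v$ and the entry type are, and so is a block of size one.

The simulator does not draw these coins when their roots are created. It declares their trees \emph{sealed}, and in each it maintains the two coupled copies of Lemma~\ref{lem:alarm}, using fresh randomness. The coin will select one of the copies. If the coins were drawn at once, the selected copies would reproduce Step 1 exactly. A probe in a sealed tree is answered by the common type when the copies agree. After an alarm, or when a collision involves one of its vertices, the tree is \emph{opened} before the answer is given. This means that its coin is drawn and only the selected copy is kept. The coin is drawn by the following rule.
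\begin{itemize}
\item If the block has size one, or another of its trees remains sealed, toss a fair coin.
\item Otherwise, first open the tree containing the entry, if it is sealed, by this same rule. Then read $x_v$ and draw the last coin from its conditional law given the entry type and the rest of the address.
\end{itemize}
The recursion moves to older trees and so terminates.

To check exactness, fix the randomness used so far other than the deferred coins. Had the coins been drawn at once, their law would be a product over blocks. Each factor would depend on earlier blocks only through the type of its entry. The rule ensures that a fully opened block of size at least two has a known entry type. Sum out the sealed coins, taking the blocks from newest to oldest. Each fully opened block of size at least two leaves a factor that involves only opened coins. Every other block leaves a constant factor. Thus the rule draws each coin from its true conditional law given those opened before. Since the answers depend on no sealed coin, the simulation is exact.

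\emph{Step 3: counting reads.} Let $R$ be the number of bits read. Let $U$ be the number of trees opened directly by an alarm or a collision. Each read belongs to a different block of at least two opened trees, and causes at most one further opening directly. Hence $2R\leq U+R$, and
\begin{equation}\label{eq:R}
R\leq U\leq2\cdot\#\text{collisions}+\#\text{alarms}.
\end{equation}

By~\eqref{eq:chernoff}, more than $s$ candidates are found with probability at most $2^{-k}$. Stop the run just before this would happen. Each stack then has at most $2s$ vertices in the forest, and at most $gs$ trees are ever sealed. At most $4gs^2$ pairs are queried while both endpoints are in the forest. Each is a candidate by a fresh coin of bias $d/N$. Except with probability $2^{-k}$, there are therefore at most $24gds^2/N+k$ collisions.

Put $M=\lfloor\beta^{-h/4}\rfloor$. At most $2gs/M\leq4gs\beta^{h/4}$ trees grow beyond $M$ vertices, and each raises at most one alarm. Call an alarm in a tree with at most $M$ vertices \emph{early}, and put $p=2\beta^{h/4}$. Fix $m$ sealed trees by their order of creation. We claim that all of them raise early alarms with probability at most $p^m$.

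We use the product argument for decision trees from~\cite{nrs}. While a tree is sealed, its two copies affect the run only through the outcomes of probes. The sealed trees are thus independent copies of the game in Lemma~\ref{lem:alarm}, played in an interleaved order. For each of the $m$ games, let $Y_i$ be the best probability of an early alarm achievable from its current history. Set $Y_i=1$ after an early alarm, and $Y_i=0$ once the tree is too large or is opened for another reason. A move in game $i$ cannot increase $Y_i$ in conditional expectation, and it leaves the other values unchanged. So $\prod_iY_i$ is a supermartingale. It starts at no more than $p^m$ by Lemma~\ref{lem:alarm}, which proves the claim.

For an integer $m\geq6gsp+k$, the probability of at least $m$ early alarms is now at most $(egsp/m)^m\leq2^{-k}$. Substituting the three estimates into~\eqref{eq:R} gives
\[
R\leq48gds^2/N+16gs\beta^{h/4}+3k
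\]
except with probability $3\cdot2^{-k}$. This implies~\eqref{eq:reads}.
\end{proof}

\section{Proofs of the Main Results}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Constants in this proof may depend on $\delta$. Put $h=\lceil3/\delta\rceil$. Choose a constant $g$ such that an address has fewer than three flags with probability at most $1/40$. Put $N=\lfloor n/A\rfloor$ for a sufficiently large constant $A$, and $\varepsilon=1/(20A)$. Set
\[
k=5S,\qquad \rho=k/N,\qquad \beta=\rho^{2/h},\qquad d=\lceil30\mu^{-3}\beta^{-1}\ln n\rceil.
\]
Since $\rho=O(\log^{-3}n)$ and $h\geq4$, we have $\rho d\leq1/4$ for large $n$. In particular $d\leq N$, and~\eqref{eq:standing} holds.

Draw $x$ uniformly, and let $C$ be the matrix that Proposition~\ref{prop:ot} assigns to $\cN(G(x))$. This network has $O(N)$ vertices and weight $O(1)$, so it fits when $A$ is large. With probability $1-o(1)$, it outputs a string that differs from $x$ in at most $N/20$ places. This follows from Lemma~\ref{lem:regular}, Proposition~\ref{prop:decoders}(a) and a Chernoff bound on the flags. Each differing place changes the score of admissible votes by at most $2$. Condition (a) of Lemma~\ref{lem:bc} therefore holds.

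Let $s=k/\sqrt{\rho d}\geq2k$ and $Q=\lfloor sN/(12d)\rfloor$, so that $s\geq6dQ/N+k$. A cost evaluation needs at most one pair query. We have $ds^2/N=k$ and $s\beta^{h/4}=k/\sqrt d\leq k$. Proposition~\ref{prop:sim} thus gives condition (b) with $K=99gk$. Since $N\geq40(K+10k)$ for large $n$, Lemma~\ref{lem:bc} shows that either $T\geq n^3$ or
\[
T=\Omega\Bigl(\frac{QN}{k}\Bigr)=\Omega\Bigl(\frac{N^2}{\rho^{1/2}d^{3/2}}\Bigr)=\Omega\Bigl(\frac{n^2}{\log^{3/2}n}\Bigl(\frac nS\Bigr)^{1/2-3/h}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the same parameters at every level:
\[
\beta=\tfrac12,\qquad h=4\lceil\log n\rceil,\qquad g=\lceil\log n\rceil^3,\qquad d=\lceil30\mu^{-3}\beta^{-1}\ln n\rceil.
\]
Then $\beta^{h/4}\leq1/n$. Choose a power of two $L=(\log n)^{O(1)}$ with $L\geq10^5gd^3$. Take it large enough that, for any $N'\leq n$ addresses, the strings and networks of Proposition~\ref{prop:decoders} have at most $LN'$ bits or vertices and weight at most $L/2$. Let $N$ be the largest power of two with $NL^{3J}\leq n$, and put $N_j=NL^j$. Since $J\leq\log\log n$, we have $N=n^{1-o(1)}$.

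\emph{The instance.} Draw $x^0\in\{0,1\}^N$ uniformly. For $j=1,\dots,J$, draw $G_j=G(x^{j-1})$ with $N_{j-1}$ addresses. For $j<J$, let $x^j$ be $w(G_j)$ padded with zeros to length $N_j$. Condition~\eqref{eq:standing} holds at every level. The expected number of flags at an address is $\Omega(\log^2n)$, so with probability $1-o(1)$ every address at every level has at least three.

Let $\cM_j$ be the decoder of Proposition~\ref{prop:decoders}(b) for level $j$, with isolated input ports for the padding. With probability $1-o(1)$, the network $\cN(G_J)$ outputs $x^{J-1}$ and each $\cM_j$ sends $x^j$ to $x^{j-1}$. Compose $\cN(G_J),\cM_{J-1},\dots,\cM_1$ by Lemma~\ref{lem:compose}. The result outputs $x^0$, and has at most $2NL^J$ vertices and weight at most $L^J$. Let $C$ be its matrix from Proposition~\ref{prop:ot}. Condition (a) of Lemma~\ref{lem:bc} holds for every $\varepsilon\leq L^{-3J}/20$.

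\emph{The simulation.} Set
\[
k=\min\Bigl\{5S,\frac{N}{12L}\Bigr\},\qquad \rho=\frac{12Lk}{N}\leq1,\qquad q_j=\frac{N}{2L}\,\rho^{2^{-j}}\quad(0\leq j\leq J).
\]
Then $6k=q_0\leq q_1\leq\dots\leq q_J$. Suppose at most $2N_{j-1}q_j$ pair queries are made to $G_j$. Apply Proposition~\ref{prop:sim} with $s=13dq_j$, noting that $\beta^{h/4}\leq ds/N$. Except with probability $3\cdot2^{-k}$, the number of bits of $x^{j-1}$ read is at most
\[
\frac{96gds^2}{N}+3k\leq\frac{Lq_j^2}{N}+3k=\frac{q_{j-1}}2+\frac{q_0}2\leq q_{j-1}.
\]
For $j\geq2$, these bits can be computed with at most $2N_{j-2}q_{j-1}$ pair queries to $G_{j-1}$.

Chain the $J$ simulators, treating the outer ones as part of the algorithm that queries the next level. The chain is exact because each simulator is exact for every fixed encoded string. For the tail bound, stop at the first level that exceeds its budget and take a union bound over the levels. It follows that $Q=\lfloor Nq_J\rfloor$ cost evaluations cause at most $K=6k$ reads of $x^0$, except with probability $3J\,2^{-k}$. This is condition (b) of Lemma~\ref{lem:bc}. Also $k\geq\log n$ and $N\geq640k=40(K+10k)$.

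\emph{The bound.} If $k=5S$, Lemma~\ref{lem:bc} and $\rho\geq k/N$ show that either $T\geq n^3$ or
\[
T\geq\frac{QN}{640k}\geq\frac{N^2}{2560L}\Bigl(\frac{N}{5S}\Bigr)^{1-2^{-J}}.
\]
Otherwise $\rho=1$, and the lemma gives $T>Q\geq N^2/(4L)$, while $n/S\leq60Ln/N$. Since $n/N\leq2L^{3J}$, both cases give the theorem for a sufficiently large absolute constant $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
Theorem~\ref{thm:main} gives $TS\geq n^{3-2^{-J}}(\log n)^{-\kappa J}$. For (a), fix $J$ with $2^{-J}<\delta$ and put $p=\kappa J$. For (b), take $J=\lfloor\log\log n\rfloor$, so that $n^{2^{-J}}\leq4$. Both upper bounds follow from~\cite[Theorem 3]{ajjst}.
\end{proof}

\end{document}
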